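\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\act}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Exact Rates and Limit Laws for Random Projections\\ onto Infinitely Many Convex Sets}
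\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hermer, Luke and Sturm \cite{HLS} showed that random projections have a uniform geometric rate only if every infeasible point violates a fixed fraction of the constraints. We study the complementary regime, in which the violation probability vanishes at the boundary of the feasible set. The problem is convex and consistent, and is posed in $\R^n$ or, if the feasible set has interior points, in a separable Hilbert space. Suppose that the iterates tend, without terminating, to a transversal intersection of finitely many smooth walls whose violation probabilities obey regular power laws. We prove that the error has exact order $k^{-1/\alpha}$, where $\alpha$ is the largest exponent of the walls that are hit infinitely often. If these walls share one exponent, then the rescaled error converges in distribution, and so does $k$ times the violation probability. The limit is a self-similar law of a Poisson projection process. We also prove a limit law, up to sign, for the Rangan--Goyal algorithm for linear equations with bounded errors, assuming matching power laws at both ends of the error range and a design that does not split into orthogonal parts.
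\end{abstract}

{\small\noindent\textbf{2020 Mathematics Subject Classification:} Primary 60J05, 60F05, 90C34; Secondary 60G18, 60G70, 65K05.}

\section{Introduction}

This paper concerns the problem
\[
\text{find } x\in C:=\{x\in\HH \mid \Prob(x\in C_\xi)=1\},
\]
where the $C_i$, $i\in I$, are closed convex subsets of a Hilbert space and $\xi$ is a random index. This is the stochastic feasibility problem of Butnariu and Fl\aa m \cite{BF}. The set $I$ may be a continuum, as when an integral equation has to hold within a tolerance at every point of an interval. The basic method draws independent copies $\xi_k$ of $\xi$ and projects:
\begin{equation}\label{eq:RFI}
X_{k+1}=P_{\xi_k}X_k .
\end{equation}
We ask how fast the iterates approach their limit $X_\infty$, and how the error is distributed.

The established theory rests on linear regularity,
\begin{equation}\label{eq:linreg}
\dist^2(x,C)\le\kappa\,\E[\dist^2(x,C_\xi)]\qquad\forall x\in\HH,
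\end{equation}
which gives geometric convergence in expectation \cite{Nedic,NRP}. Hermer, Luke and Sturm proved that \eqref{eq:linreg} is also necessary for a uniform geometric rate \cite[Theorem 3.15]{HLS}. They further showed that it forces the \emph{violation probability}
\[
V(x):=\Prob(x\notin C_\xi)
\]
to stay away from zero outside $C$ \cite[Theorem 4.3]{HLS}, and they gave two elementary infinite families, of intervals and of disks, for which this fails. The restriction is severe. For half-spaces in $\R^n$ it means that finitely many samples already cut out $C$ (Proposition \ref{prop:finite}). Without \eqref{eq:linreg} there are upper bounds under weaker error bounds \cite{YJLY}, and bounds on the time needed to satisfy most constraints approximately \cite{RZ}. We know of no earlier limit theorem for the error of \eqref{eq:RFI} in this regime, apart from one-dimensional problems, where the iterates are sample extremes.

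Our main results are Theorems \ref{thm:rate} and \ref{thm:law}. They apply when the constraints near $X_\infty$ group into finitely many smooth \emph{walls}, where wall $j$ is violated at depth $s$ with probability about $\lambda_js^{\alpha_j}$ (Definition \ref{def:wall}). Suppose that the iteration does not terminate and that the walls hit infinitely often have linearly independent normals. Then the error has exact order $k^{-1/\alpha}$, with $\alpha$ the largest of their exponents. If their exponents agree, then
\[
k^{1/\alpha}(X_k-X_\infty)\qquad\text{and}\qquad k\,V(X_k)
\]
converge jointly in distribution to nonzero limits. For a nondegenerate smooth family indexed by a closed $q$-dimensional manifold, the order is $k^{-2/q}$, whatever the dimension of $\HH$. When a single wall is hit infinitely often, the limit of $kV(X_k)$ is standard exponential and contains no parameter of the problem. The order $1/k$ is also that of the scenario approach \cite{CG}, which stores all samples and enforces them simultaneously.

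The same method applies to linear equations with bounded measurement errors, where \eqref{eq:RFI} is the algorithm of Rangan and Goyal \cite{RG}. For uniform errors they proved almost sure convergence faster than $k^{-p}$ for every $p<1$, and Powell \cite{Powell} proved mean squared error bounds of order $k^{-2}$. For designs that do not split into orthogonal parts, Theorem \ref{thm:RG} gives the limit law up to sign and the convergence of all moments of the rescaled error norm.

Corners are the main difficulty. There, a projection that repairs one wall damages another, and the iterates can converge to a corner with probability one (Example \ref{ex:corner}). The scaling limit is a self-similar Markov process that comes down from infinity, and one has to show that it can do so in only one way. We prove this by steering the process along the steepest descent path of the largest violation (Lemma \ref{lem:corner}). An anti-concentration estimate then keeps the iteration away from the degenerate states where this argument fails. Self-similar limits of one-dimensional chains are well understood through Lamperti's representation \cite{Lamperti,HM,BK}; we use instead an overlap argument of the kind behind Doob's ergodic theorem \cite{KS}.

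Two questions remain open. For walls with different exponents we obtain the exact order but no limit law. For smooth problems that have some degenerate boundary points, we do not show that the limit avoids them.

\section{Stochastic Feasibility Without Linear Regularity}

Let $\HH$ be a separable real Hilbert space and $(I,\mathcal I)$ a measurable space. Let $P_i$ be the projector onto the nonempty closed convex set $C_i\subset\HH$.

\paragraph{Standing Assumption.}
\begin{enumerate}[label=\alph*)]
\item The variables $X_0,\xi_0,\xi_1,\dots$ are independent, each $\xi_k$ has the law of $\xi$, and $(x,i)\mapsto P_ix$ is measurable.
\item The set $C$ is nonempty. Either $\dim\HH<\infty$ or $C$ has an interior point.
\end{enumerate}

Put $\F_k=\sigma(X_0,\xi_0,\dots,\xi_{k-1})$. All events belong to $\F=\sigma(\bigcup_k\F_k)$. After discarding a null set of indices we have $C\subset C_i$ for all $i$ \cite[Lemma 2.4 and Corollary 2.6]{HLS}. Hence
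\begin{equation}\label{eq:fejer}
\norm{P_ix-c}^2\le\norm{x-c}^2-\dist^2(x,C_i)\qquad(c\in C).
\end{equation}
Almost surely, $X_k$ converges weakly to some $X_\infty\in C$ \cite[Theorem 3.9]{HLS}. By b) the convergence is strong \cite[Proposition 5.10]{BC}. Taking $c=P_CX_k$ in \eqref{eq:fejer} gives
\begin{equation}\label{eq:two}
\dist(X_k,C)\le\norm{X_k-X_\infty}\le\sup_{l\ge k}\norm{X_k-X_l}\le2\dist(X_k,C).
\end{equation}

\begin{prop}[linear regularity of half-spaces]\label{prop:finite}
Let the $C_i$ be half-spaces in $\R^n$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item \eqref{eq:linreg} holds for some $\kappa$;
\item $\inf_{x\notin C}V(x)>0$;
\item almost surely, $C=\bigcap_{l<N}C_{\xi_l}$ for some $N$.
\end{enumerate}
\end{prop}
\begin{proof}
That (i) implies (ii) is \cite[Theorem 4.3]{HLS}. In terms of the coefficients of $C_i$, the sets $\{i\mid x\notin C_i\}$ are half-spaces. By the uniform law of large numbers \cite{VC}, the fraction of the first $N$ samples violated by $x$ therefore tends a.s.\ to $V(x)$, uniformly in $x$. So (ii) implies (iii). Under (iii), Hoffman's bound \cite{Hoffman} yields constants $N$ and $H$ such that, with some probability $p>0$, we have $\dist^2(x,C)\le H\sum_{l<N}\dist^2(x,C_{\xi_l})$ for all $x$. Taking expectations gives (i) with $\kappa=NH/p$.
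\end{proof}

\subsection{Walls}

\begin{definition}[regular ball]\label{def:wall}
An open ball $B\subset\HH$ is \emph{regular}, with \emph{walls} $I_1,\dots,I_m$, if the $I_j\in\mathcal I$ are disjoint, $B\subset C_i$ for all $i\notin\bigcup_jI_j$, and the following holds. For each $j$ there are constants $\alpha_j,M>0$, a Lipschitz function $\lambda_j:B\to(0,\infty)$, a differentiable function $G_j:B\to\R$ whose gradient $A_j$ is Lipschitz and of norm one, and a measurable \emph{slack} $\sigma:B\times I_j\to[0,\infty)$, such that:
\begin{enumerate}[label=(W\arabic*)]
\item\label{W1} For $x\in B$ and $i\in I_j$, the distance $\ell=\dist(x,C_i)$ satisfies
\[
\ell=(G_j(x)-\sigma(x,i))_+,\qquad \norm{x-P_ix-\ell A_j(x)}\le M\ell\,|G_j(x)|^{1/2}.
\]
\item\label{W2} The function $F_j(x,s):=\Prob(\xi\in I_j,\ \sigma(x,\xi)\le s)$ satisfies $s^{-\alpha_j}F_j(x,s)\to\lambda_j(x)$ as $s\downarrow0$, uniformly on $B$, and
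\[
F_j(x,s')-F_j(x,s)\le M\big((s')^{\alpha_j}-s^{\alpha_j}\big)\qquad(0\le s\le s').
\]
\end{enumerate}
\end{definition}

Thus $G_j(x)$ is the worst violation within wall $j$, and $\sigma(x,i)$ is the amount by which constraint $i$ falls short of it. Proposition \ref{prop:smooth} derives this structure from the usual nondegeneracy conditions of semi-infinite programming. On a regular ball,
\begin{equation}\label{eq:V}
V(x)=\sum_{j}F_j(x,G_j(x)_+),\qquad C\cap B=\{x\in B\mid G_j(x)\le0\ \forall j\}.
\end{equation}
In particular \eqref{eq:linreg} fails if $B$ contains a boundary point of $C$.

We say that wall $j$ is \emph{hit} at time $k$ if $\xi_k\in I_j$ and $X_{k+1}\ne X_k$. For nonempty $J\subset\{1,\dots,m\}$ define the event
\begin{equation}\label{eq:EJ}
E_J:=\left\{\begin{array}{l}X_\infty\in B,\ \text{the walls hit infinitely often are exactly those in }J,\\
\text{and the vectors }A_j(X_\infty),\ j\in J,\ \text{are linearly independent}\end{array}\right\}.
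\end{equation}
If $X_\infty\in B$ and no wall is hit infinitely often, then the iteration \emph{terminates}, that is, $X_k\in C$ for some $k$.

\subsection{The Poisson projection process}

Give $\R^m$ an inner product $(\cdot,\cdot)$. Let $\nu$ be a finite measure on its unit sphere, and let $\alpha>0$. Take a Poisson process of points $(t,a,s)$, with $t,s>0$, of intensity $dt\,\nu(da)\,\alpha s^{\alpha-1}ds$. The \emph{Poisson projection process} $Y$ is projected, at each such time $t$, onto the half-space $\{y\mid(a,y)\le s\}$:
\begin{equation}\label{eq:jump}
y\longmapsto y-((a,y)-s)_+\,a .
\end{equation}
Its norm never increases, and points with $s$ above the initial norm have no effect. Hence only finitely many points matter in a bounded time interval.

For $u\ge1$, let $K_u(y,\cdot)$ be the law of $u^{1/\alpha}Y(u)$ given $Y(1)=y$. The intensity is invariant under $(t,s)\mapsto(t/u,u^{1/\alpha}s)$, so $K_uK_v=K_{uv}$. A probability measure $\mu$ is a \emph{self-similar law} if $\mu K_u=\mu$ for all $u\ge1$.

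Let $\Gamma$ be a positive definite $m\times m$ matrix with unit diagonal and let $\lambda\in(0,\infty)^m$. The \emph{corner model} with parameter $\theta=(\Gamma,\lambda)$ is the process with
\[
(y,z)=y^{\mathsf T}\Gamma z,\qquad \nu=\sum_j\lambda_j\delta_{e_j}.
\]
Its jumps are $y\mapsto y-((\Gamma y)_j-s)_+e_j$. All values of $\lambda$ can be realized on one probability space by rescaling $s$, and \eqref{eq:jump} is continuous in its data. So $K_u(y,\cdot)$ is weakly continuous in $(\theta,y)$.

\section{Convergence Analysis}

Since the limit point is random, so are the parameters of the limit law. The suitable notion is stable convergence. Given an event $E$ and a random probability measure $\mu$, we say that $W_k\to\mu$ \emph{stably on $E$} if
\[
\E[1_Af(W_k)]\to\E\Big[1_A\int f\,d\mu\Big]
\]
for all events $A\subset E$ and all bounded continuous $f$. We also write $W_k\to Y$ when $Y$ has conditional law $\mu$ given $\F$. Stable convergence on $E$ implies convergence in distribution conditionally on $E$. The facts we need are listed in Appendix \ref{app}.

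\subsection{A convergence criterion}

We write $\norm{\mu-\mu'}_{TV}=\sup_A|\mu(A)-\mu'(A)|$.

\begin{lemma}[convergence criterion]\label{lem:crit}
Let $Z$ and $\Theta$ be Polish spaces and let $Z_0\subset Z$ be open. Let $K^\theta(y,\cdot)$ be transition kernels on $Z$, weakly continuous in $(\theta,y)\in\Theta\times Z$, and put
\[
Z^\theta=\{y\in Z_0\mid K^\theta(y,\cl Z_0)=1\}.
\]
Let $W_k\in Z$ and $\theta_k\in\Theta$ be $\F_k$-measurable, with $\theta_k\to\theta_\infty$ a.s., and let $E$ be an event. Assume:
\begin{enumerate}[label=(\roman*)]
\item For each $\varepsilon>0$ there is a compact $Q\subset Z_0$ with $\limsup_k\Prob(E,\,W_k\notin Q)\le\varepsilon$.
\item For bounded continuous $f$, and for both $k'=2k$ and $k'=2k+1$,
\[
\E[f(W_{k'})\mid\F_k]-K^{\theta_k}f(W_k)\to0\quad\text{in probability on }E.
\]
\item For each $\theta$, every pair $(y,y')\in Z^\theta\times Z^\theta$ has a neighborhood on which the supremum of $\norm{K^\theta(z,\cdot)-K^\theta(z',\cdot)}_{TV}$ is less than $1$.
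\end{enumerate}
Then each $K^\theta$ has at most one invariant probability measure $\mu^\theta$ carried by $Z_0$. Almost surely on $E$ the measure $\mu^{\theta_\infty}$ exists, and $W_k\to\mu^{\theta_\infty}$ stably on $E$.
\end{lemma}
\begin{proof}
Fix $\theta$ and write $K=K^\theta$. Let $(\beta_r)_{r\ge0}$ and $(\beta'_r)_{r\ge0}$ be probability measures carried by $Z_0$, with $\beta_r=\beta_{r+1}K$ and $\beta'_r=\beta'_{r+1}K$. We claim that, for every compact $Q\subset Z_0$,
\begin{equation}\label{eq:TV}
\norm{\beta_0-\beta_0'}_{TV}\le\liminf_{r\to\infty}\eta_r,\qquad \eta_r:=\beta_r(Z\setminus Q)+\beta'_r(Z\setminus Q).
\end{equation}
For $r\ge1$ the measures $\beta_r,\beta_r'$ are carried by $Z^\theta$. The set $Q\cap Z^\theta$ is compact, by weak continuity. So (iii) gives $\gamma>0$ with $\norm{K(y,\cdot)-K(y',\cdot)}_{TV}\le1-\gamma$ for all $y,y'\in Q\cap Z^\theta$. Let $D_r=\norm{\beta_r-\beta'_r}_{TV}$. The positive and negative parts of $\beta_r-\beta_r'$ have mass $D_r$, and each has mass at least $D_r-\eta_r$ in $Q\cap Z^\theta$. Therefore
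\[
D_{r-1}\le D_r-\gamma\,(D_r-\eta_r)_+ .
\]
The sequence $(D_r)$ is nondecreasing and bounded, so $(D_r-\eta_r)_+\to0$. This proves \eqref{eq:TV}. Applied to constant sequences, \eqref{eq:TV} gives the uniqueness assertion.

Take any subsequence of the integers. By (i) and a diagonal argument, it has a further subsequence along which $W_{\lfloor k/2^r\rfloor}$ converges stably on $E$ to a random measure $\beta_r$, for every $r\ge0$. For $\varepsilon$ and $Q$ as in (i),
\begin{equation}\label{eq:mass}
\E[1_E\,\beta_r(Z\setminus Q)]\le\varepsilon\qquad\forall r .
\end{equation}
In particular the $\beta_r$ are carried by $Z_0$, a.s.\ on $E$. For an event $A\subset E$ we have $\Prob(A\mid\F_k)\to1_A$ in $L_1$. Together with (ii), this gives
\[
\E[1_Af(W_{k'})]=\E\big[1_A\,\E[f(W_{k'})\mid\F_k]\big]+o(1)=\E[1_AK^{\theta_k}f(W_k)]+o(1).
\]
Use this with $\lfloor k/2^{r+1}\rfloor$ and $\lfloor k/2^r\rfloor$ in place of $k$ and $k'$, and let $f$ run through a countable family that determines measures. We obtain $\beta_r=\beta_{r+1}K^{\theta_\infty}$ a.s.\ on $E$.

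Now apply \eqref{eq:TV} with $\beta_r'=\beta_{r+1}$. Fatou's lemma and \eqref{eq:mass} give $\E[1_E\norm{\beta_0-\beta_1}_{TV}]\le2\varepsilon$. As $\varepsilon$ is arbitrary, $\beta_0=\beta_1$ a.s.\ on $E$. So $\beta_0$ is invariant and equals $\mu^{\theta_\infty}$. This limit does not depend on the subsequence.
\end{proof}

\begin{rem}\label{rem:selfsim}
We shall use the lemma with $K=K_2$, in situations where $Z\setminus Z_0$ is absorbing for every $K_u$. The invariant measure $\mu$ is then self-similar. Indeed, $\mu K_u$ is $K_2$-invariant. It is carried by $Z_0$, because $\mu K_uK_{2^r/u}=\mu$ when $2^r\ge u$. By uniqueness, $\mu K_u=\mu$.
\end{rem}

\subsection{Admissible paths}

For a Poisson projection process, call a step $y\to y-ra$ \emph{admissible} if $a\in\supp\nu$ and $0<r<(a,y)$. An \emph{admissible path} is a finite sequence of admissible steps. It is \emph{full} if its directions $a$ span $\R^m$. Let $p(y,\cdot)$ be the law of $Y(2)$ given $Y(1)=y$; it differs from $K_2(y,\cdot)$ only by a dilation.

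\begin{lemma}[paths and densities]\label{lem:path}
Suppose that an admissible path leads from $y$ to $z$. Then $p(y,\cdot)$ charges every neighborhood of $z$. If the path is full, there are $\gamma>0$ and a neighborhood $U$ of $z$ such that $p(y',\cdot)\ge\gamma\,\mathrm{Leb}|_U$ for all $y'$ near $y$.
\end{lemma}
\begin{proof}
Let the path have $N$ steps, and start the process at $y_0=y'$ near $y$. Since the norm does not increase, the total jump rate is bounded by a constant $\Lambda$. Consider the event that exactly $N$ jumps $y_l=y_{l-1}-r_la_l$ occur in the time interval $(1,2]$. On it, $(a_l,r_l)_{l\le N}$ has a density with respect to $(\nu\otimes\mathrm{Leb})^{\otimes N}$ which, on admissible paths, is at least
\[
\frac{e^{-\Lambda}}{N!}\prod_{l=1}^N\alpha\big((a_l,y_{l-1})-r_l\big)^{\alpha-1}.
\]
This is bounded away from zero near the given path, uniformly for $y'$ near $y$. Every neighborhood of that path has positive measure. The first assertion follows.

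If the path is full, select $m$ steps with linearly independent directions, and let their lengths range over a small box. The endpoint $y'-\sum_lr_la_l$ is an invertible affine function of these lengths. If $y'$, the directions and the other lengths are close enough to their given values, this function has bounded determinant, and the image of the box contains a fixed neighborhood $U$ of $z$. Integrating over the directions and the other lengths proves the second assertion.
\end{proof}

Let $\one=(1,\dots,1)^{\mathsf T}$. The next lemma is the reason for uniqueness at a corner.

\begin{lemma}[a common ray]\label{lem:corner}
In the corner model, let $y\in(0,\infty)^m$, and suppose that no admissible path from $y$ leaves $[0,\infty)^m$. Then $\Gamma^{-1}\one\in(0,\infty)^m$, and for every sufficiently small $\tau>0$ there is a full path from $y$ to $\tau\,\Gamma^{-1}\one$.
\end{lemma}
\begin{proof}
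Put $h(z)=\max_j(\Gamma z)_j$. If $z\ge0$ and $z\neq0$, then $\sum_jz_j(\Gamma z)_j>0$, so $h(z)>0$.

We construct a polygonal curve starting at $y$. At a point $z$ with $h(z)>0$, let $v$ minimize $(v,v)$ over $\conv\{e_j\mid(\Gamma z)_j=h(z)\}$. For the indices $j$ in this set we have $(\Gamma v)_j\ge(v,v)$, with equality when $v_j>0$. Move along $z-tv$. The indices with $v_j>0$ keep attaining the maximum $h$, which decreases at speed $(v,v)$, until $h$ reaches $0$ or an index $j$ with $(\Gamma v)_j<(v,v)$ attains the maximum. If $h$ has reached $0$, stop. Otherwise start a new segment. The new simplex contains $v$ and $e_j$, so the minimum of $(\cdot,\cdot)$ over it is strictly smaller. There are finitely many simplices. Hence the curve has finitely many segments and ends at a point where $h=0$.

Along a segment, each coordinate $j$ that decreases satisfies $(\Gamma z)_j=h(z)$. So any compact part of the curve on which $h>0$ can be replaced by an admissible path with the same endpoints: subdivide it finely, and within each piece decrease the coordinates one at a time. By hypothesis the whole curve therefore lies in $[0,\infty)^m$, and it ends at $0$.

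Let $v$ be the direction of the last segment, and suppose that $v_j=0$ for some $j$. Coordinate $j$ starts positive and ends at $0$, so there is a last segment on which it decreases. At the end $z$ of that segment, $z_j=0$ and $(\Gamma z)_j=h(z)>0$. An admissible step in direction $e_j$ then leaves $[0,\infty)^m$, a contradiction. So all $v_j$ are positive, and $\Gamma z=h(z)\one$ along the last segment. That segment consists of the points $\tau\Gamma^{-1}\one$ with $\tau$ decreasing to $0$, and $\Gamma^{-1}\one$ is a positive multiple of $v$. The admissible paths that follow it use every direction.
\end{proof}

\subsection{Exact rates of convergence}\label{sec:rates}

Fix a regular ball $B$ and a nonempty set $J$ of its walls, and put
\[
\alpha:=\max_{j\in J}\alpha_j .
\]
Write $G=(G_j)_{j\in J}$, $\lambda=(\lambda_j)_{j\in J}$ and $\Gamma(x)=(\act{A_j(x),A_l(x)})_{j,l\in J}$.

\paragraph{Localization.}
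On $E_J$ we have $G(X_\infty)=0$, since $X_\infty\in C$ and $G_j(X_k)>0$ infinitely often for $j\in J$. Let $c\in C\cap B$ be any point with $G(c)=0$ and $\Gamma(c)$ invertible. Choose $u\in\HH$ with $\act{A_j(c),u}=2$ for all $j\in J$. Then choose $\rho\in(0,1)$ so small that $M\norm u\rho^{1/2}\le1/2$, that the ball $\mathbb B(c,(1+\norm u)\rho)$ lies in $B$, and that on this ball
\[
\act{A_j,u}\ge1,\qquad \Gamma\succeq\tfrac12\Gamma(c),\qquad\lambda_j\ge\tfrac12\lambda_j(c),\qquad F_j(\cdot,s)\ge\tfrac14\lambda_j(c)s^{\alpha_j}\quad(s\le\rho).
\]
By separability, countably many of the balls $\mathbb B(c,\rho)$ cover all such points $c$. So $E_J$ is a countable union of events on each of which, for fixed $c$, $\rho$ and $k_0$, we have $X_{k_0}\in\mathbb B(c,\rho)$ and no wall outside $J$ is hit from time $k_0$ on. On such an event, $(X_k)_{k\ge k_0}$ agrees with the iteration for the \emph{reduced problem}, in which $C_i$ is replaced by $\HH$ for $i\notin\bigcup_{j\in J}I_j$.

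The assertions about $X_k-X_\infty$ below are unaffected by a time shift, and they pass to subevents and to countable unions of events. It thus suffices to prove them for the reduced problem, with $X_0\in\mathbb B(c,\rho)$, on the event
\[
E:=\{\text{every wall in }J\text{ is hit infinitely often}\}.
\]
In this setting all iterates and $X_\infty$ lie in $\mathbb B(c,\rho)$, by \eqref{eq:fejer}. Let $D$ be the feasible set of the reduced problem, and put
\[
d_k=\dist(X_k,D),\qquad \ell_k=\norm{X_{k+1}-X_k},\qquad L_j(k)=\sum_{l\ge k}\ell_l\,1_{\{\xi_l\in I_j\}},\qquad w(x)=\Gamma(x)^{-1}G(x).
\]
By \eqref{eq:two}, $d_k\le\norm{X_k-X_\infty}\le2d_k$. The constants implied by $O(\cdot)$ are nonrandom.

\begin{lemma}[local estimates]\label{lem:local}
In the localized setting the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\max_jG_j(x)_+\le\dist(x,D)\le\norm u\max_jG_j(x)_+$ for $x\in\mathbb B(c,\rho)$.
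\item $\E[d_k^{\,p}]=O(k^{-p/\alpha})$ for every $p>0$.
\item $\sum_{l\ge k}\ell_l=O(d_k)$.
\item If wall $j$ is hit at time $k$, then $w(X_{k+1})=w(X_k)-\ell_ke_j+O(\ell_k|G(X_k)|^{1/2})$.
\item On $E$,
\[
w_j(X_k)=L_j(k)+O(d_k^{3/2}),\qquad X_k-X_\infty=\sum_{j\in J}L_j(k)A_j(X_\infty)+O(d_k^{3/2}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The point $P_Dx$ lies in $\mathbb B(c,\rho)$ and $G_j$ is $1$-Lipschitz, which gives the first inequality. For the second, let $g=\max_jG_j(x)_+\le\rho$. Then $G_j(x-gu)\le G_j(x)-g\le0$ for all $j\in J$, so $x-gu\in D$.

(ii) Let $g=\max_jG_j(X_k)>0$ be attained at $j$. With conditional probability $F_j(X_k,g/2)$, which is at least a constant times $d_k^{\alpha}$, the step has length at least $g/2\ge d_k/(2\norm u)$. By \eqref{eq:fejer}, such a step reduces $d_k$ by a fixed factor. Now apply Lemma \ref{lem:rec}.

(iii) By \ref{W1} and the choice of $\rho$ we have $\act{X_l-X_{l+1},u}\ge\ell_l/2$. Sum over $l\ge k$.

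(iv) By \ref{W1} and Taylor's formula,
\[
G(X_{k+1})=G(X_k)-\ell_k\Gamma(X_k)e_j+O(\ell_k|G(X_k)|^{1/2}+\ell_k^2).
\]
Moreover $\Gamma(X_{k+1})^{-1}=\Gamma(X_k)^{-1}+O(\ell_k)$ and $\ell_k\le|G(X_k)|=O(1)$. Multiplying gives the claim.

(v) On $E$ we have $G(X_\infty)=0$. So $w(X_\infty)=0$, and $|G(X_l)|=O(d_k)$ for $l\ge k$. Sum (iv) over $l\ge k$ and use (iii) to get the first formula. For the second, sum \ref{W1} in the same way, using $A_j(X_l)=A_j(X_\infty)+O(d_k)$.
\end{proof}

Part (v) says that, on $E$, the total future displacement caused by each wall can almost be read off from the present position. We use this to show that it is rarely small.

\begin{thm}[exact rate]\label{thm:rate}
Under the standing assumption, let $B$ be a regular ball, let $E_J$ be given by \eqref{eq:EJ}, and let $\alpha=\max_{j\in J}\alpha_j$. Then
\[
\lim_{k\to\infty}\frac{\log\norm{X_k-X_\infty}}{\log k}=-\frac1\alpha\qquad\text{a.s.\ on }E_J,
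\]
and
\[
\lim_{\varepsilon\downarrow0}\ \limsup_{k\to\infty}\ \Prob\big(E_J,\ k^{1/\alpha}\norm{X_k-X_\infty}\notin[\varepsilon,1/\varepsilon]\big)=0 .
\]
The same holds with $\dist(X_k,C)$ in place of $\norm{X_k-X_\infty}$.
\end{thm}
\begin{proof}
The last sentence follows from \eqref{eq:two}. For the rest we localize. Both upper bounds follow from Lemma \ref{lem:local}(ii) and Markov's inequality; for the almost sure bound take $p$ large and use the Borel--Cantelli lemma.

For the lower bounds fix $j\in J$ with $\alpha_j=\alpha$, and put $\gamma=\min\{\alpha,1\}$. Let $N(l,z)$ be the event that $E$ holds, wall $j$ is hit at time $l$, and $L_j(l+1)\le z$. On this event, $\sigma_l:=\sigma(X_l,\xi_l)$ satisfies $\ell_l=G_j(X_l)-\sigma_l$, and $L_j(l)=\ell_l+L_j(l+1)$. Parts (i) and (v) of Lemma \ref{lem:local} give
\[
0\le\sigma_l\le d_l,\qquad \big|\sigma_l-\big(G_j(X_l)-w_j(X_l)\big)\big|\le z+O(d_l^{3/2}).
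\]
So $\sigma_l$ lies in an $\F_l$-measurable interval $[s,s']\subset[0,d_l]$ of length $O(z+d_l^{3/2})$. For such an interval, $(s')^\alpha-s^\alpha=O(d_l^{\alpha-\gamma}(s'-s)^\gamma)$. By \ref{W2} and Lemma \ref{lem:local}(ii),
\begin{equation}\label{eq:anti}
\Prob(N(l,z))=O\big(z^\gamma\,\E[d_l^{\alpha-\gamma}]+\E[d_l^{\alpha+\gamma/2}]\big)=O\big(z^\gamma l^{-1+\gamma/\alpha}+l^{-1-\gamma/(2\alpha)}\big).
\end{equation}

Let $l(k)$ be the last time before $k$ at which wall $j$ is hit. On $E$ it is defined for large $k$ and tends to infinity, and $L_j(k)=L_j(l(k)+1)$.

With $z=l^{-1/\alpha-\varepsilon}$ the bound \eqref{eq:anti} is summable in $l$. Hence, a.s.\ on $E$, we have $L_j(k)>l(k)^{-1/\alpha-\varepsilon}\ge k^{-1/\alpha-\varepsilon}$ for large $k$.

Next take $z=\varepsilon k^{-1/\alpha}$ and sum \eqref{eq:anti} over $l_0\le l<k$. The sum is $O(\varepsilon^\gamma+l_0^{-\gamma/(2\alpha)})$. Letting $k\to\infty$ and then $l_0\to\infty$ gives
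\begin{equation}\label{eq:lower}
\limsup_{k\to\infty}\Prob\big(E,\ k^{1/\alpha}L_j(k)\le\varepsilon\big)=O(\varepsilon^\gamma).
\end{equation}
Since $L_j(k)=O(d_k)$, both lower bounds follow.
\end{proof}

\subsection{The limit law}

\begin{thm}[limit law of the error]\label{thm:law}
Under the standing assumption, let $B$ be a regular ball, let $E_J$ be given by \eqref{eq:EJ}, and suppose that $\alpha_j=\alpha$ for all $j\in J$. Put
\[
\Gamma=\big(\act{A_j(X_\infty),A_l(X_\infty)}\big)_{j,l\in J},\qquad\lambda=(\lambda_j(X_\infty))_{j\in J}.
\]
Almost surely on $E_J$, the corner model with parameter $(\Gamma,\lambda)$ has exactly one self-similar law $\mu_{\Gamma,\lambda}$ carried by $(0,\infty)^J$. Moreover, in $\HH\times\R$ with the norm topology,
\[
\Big(k^{1/\alpha}(X_k-X_\infty),\ kV(X_k)\Big)\longrightarrow\Big(\sum_{j\in J}Y_jA_j(X_\infty),\ \sum_{j\in J}\lambda_j\big((\Gamma Y)_j\big)_+^{\alpha}\Big)
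\]
stably on $E_J$, where $Y$ has conditional law $\mu_{\Gamma,\lambda}$. Both components of the limit are a.s.\ nonzero.
\end{thm}
\begin{proof}
We localize as in Section \ref{sec:rates}, and apply Lemma \ref{lem:crit} to the kernels $K_2$ of the corner model, with
\[
Z=\R^J,\qquad Z_0=(0,\infty)^J,\qquad W_k=k^{1/\alpha}w(X_k),\qquad \theta_k=\theta(X_k),
\]
where $\theta(x)=(\Gamma(x),\lambda(x))$. On $\mathbb B(c,\rho)$ the map $\theta$ is Lipschitz and takes values in a compact set of parameters.

\emph{Condition (i).} By Lemma \ref{lem:local}(ii) and (v), the $j$th coordinate of $W_k$ differs from $k^{1/\alpha}L_j(k)$ by a term that tends to zero in probability on $E$. The variables $k^{1/\alpha}L_j(k)$ are bounded in probability by Lemma \ref{lem:local}(ii) and (iii). They are bounded away from zero in the sense of \eqref{eq:lower}, which now holds for every $j\in J$.

\emph{Condition (ii).} By the Markov property, condition (i) and compactness, it suffices to prove the following along any sequence of integers $k\to\infty$. Let $x_k\in\mathbb B(c,\rho)$ be deterministic, with $\theta(x_k)\to\theta=(\Gamma^*,\lambda^*)$ and $k^{1/\alpha}w(x_k)\to y$. If the iteration is started from $X_k=x_k$ at time $k$, then $W_{k'}$ converges in law to $K_2^\theta(y,\cdot)$.

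We have $|G(x_k)|=O(k^{-1/\alpha})$. By Lemma \ref{lem:local}(i) and \eqref{eq:two}, all later iterates lie within $O(k^{-1/\alpha})$ of $x_k$. Hence $\theta(X_l)=\theta+o(1)$ uniformly for $l\ge k$, and $k^{1/\alpha}|G(X_l)|\le S$ for some constant $S>(y^{\mathsf T}\Gamma^*y)^{1/2}$. Give time $l$ the \emph{mark} $(j,s)$ if $\xi_l\in I_j$ and $s=k^{1/\alpha}\sigma(X_l,\xi_l)\le S$. The iterate moves only at marked times. By \ref{W2},
\[
\Prob\big(\xi_l\in I_j,\ k^{1/\alpha}\sigma(X_l,\xi_l)\le s\mid\F_l\big)=\frac{\lambda_j^*s^\alpha+o(1)}{k},
\]
uniformly in $l\ge k$, in $s\le S$ and in the past. Partition $[0,S]$ into finitely many intervals, and record only $j$ and the interval that contains $s$. The records for $k\le l<k'$ can then be coupled, one step at a time, with an i.i.d.\ sequence, at a total error probability of $(k+1)\,o(1/k)=o(1)$. Apply the Poisson limit theorem and refine the partition. It follows that the ordered list of marks converges in law to the list of points with $s\le S$ of the Poisson process during one unit of time.

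By \ref{W1} and Lemma \ref{lem:local}(iv), a mark $(j,s)$ changes $z=k^{1/\alpha}w(X_l)$ into
\[
z-\big((\Gamma^*z)_j-s\big)_+e_j+o(1),
\]
with a uniform error. The number of marks is bounded in probability, and a finite composition of these maps is continuous in the starting point and the marks. Since $(k'/k)^{1/\alpha}\to2^{1/\alpha}$, the required convergence follows.

\emph{Condition (iii).} Let $y,y'\in Z^\theta$. By the first part of Lemma \ref{lem:path}, no admissible path from either point leaves $[0,\infty)^J$. By Lemma \ref{lem:corner}, there are full paths from $y$ and from $y'$ to a common point. The second part of Lemma \ref{lem:path} gives (iii).

Jumps only decrease coordinates, so $Z\setminus Z_0$ is absorbing. Lemma \ref{lem:crit} and Remark \ref{rem:selfsim} now give the existence and uniqueness of $\mu_{\Gamma,\lambda}$, and $W_k\to Y$ stably on $E$. By Lemma \ref{lem:local}(ii) and (v), $k^{1/\alpha}(X_k-X_\infty)-\sum_j(W_k)_jA_j(X_\infty)$ tends to zero in probability on $E$. By \ref{W2},
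\[
k\sum_{j\in J}F_j(X_k,G_j(X_k)_+)=(1+o(1))\sum_{j\in J}\lambda_j(X_k)\big((\Gamma(X_k)W_k)_j\big)_+^\alpha .
\]
This proves the joint convergence, with $V$ replaced by the part of the sum \eqref{eq:V} that belongs to $J$.

Finally return to the original iteration. Let $N_k$ be the event that some wall outside $J$ is hit at a time $l\ge k$. These events decrease, and $1_{N_k}\to0$ on $E_J$. By L\'evy's zero--one law, $\Prob(N_k\mid\F_k)\to0$ a.s.\ on $E_J$. On $E_J$ we have $X_k\in B\setminus C$ for large $k$. From such a point, the next move is caused by a wall outside $J$ with conditional probability
\[
\frac{1}{V(X_k)}\sum_{j\notin J}F_j(X_k,G_j(X_k)_+)\le\Prob(N_k\mid\F_k).
\]
So the walls outside $J$ contribute a vanishing fraction of $V(X_k)$. Both limits are nonzero because $Y$ has positive coordinates and $\sum_jY_j(\Gamma Y)_j>0$.
\end{proof}

\begin{cor}[explicit cases]\label{cor:explicit}
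In the setting of Theorem \ref{thm:law} the following hold.
\begin{enumerate}[label=(\roman*)]
\item Where $\Gamma$ is the identity, and in particular if $|J|=1$, the variables $\lambda_jY_j^\alpha$ are independent and standard exponential. The limit of $kV(X_k)$ then has the Gamma distribution with shape $|J|$ and scale $1$.
\item If $|J|\ge2$, the part of $E_J$ on which all entries of $\Gamma$ are positive has probability zero.
\end{enumerate}
\end{cor}
\begin{proof}
(i) Let $Y_j(t)$ be the least $s$ among the Poisson points $(t',e_j,s)$ with $t'\le t$. This process follows the corner model, and the law of $t^{1/\alpha}Y(t)$ does not depend on $t$. Its coordinates are independent, with $\Prob(Y_j(1)>s)=\exp(-\lambda_js^\alpha)$.

(ii) If all entries of $\Gamma$ are positive, then $(\Gamma y)_j>y_j$ for every $y\in(0,\infty)^J$. So one admissible step leaves $[0,\infty)^J$. By Lemma \ref{lem:path}, no self-similar law is carried by $(0,\infty)^J$.
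\end{proof}

\section{Applications}

\subsection{Smooth semi-infinite feasibility}

Let $I$ be a compact smooth manifold without boundary, of dimension $q\ge1$ and not necessarily connected. Let $\xi$ have a smooth positive density. Let $g:\HH\times I\to\R$ be of class $C^\infty$ and convex in its first argument, and put $C_t=\{x\mid g(x,t)\le0\}$. Then $C=\bigcap_{t\in I}C_t$.

Call $c\in C$ \emph{nondegenerate} if $g(c,\cdot)$ has finitely many zeros $t_1,\dots,t_m$, its Hessian is negative definite at each of them, and the gradients $\nabla_xg(c,t_j)$ are linearly independent. These are the standard hypotheses of the local reduction method in semi-infinite programming \cite{HK}.

\begin{prop}[nondegenerate points are regular]\label{prop:smooth}
Every nondegenerate point $c$ is the center of a regular ball. Its walls have exponent $q/2$, and their normals $A_j$ are linearly independent throughout the ball.
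\end{prop}
\begin{proof}
Put $\mathsf n=\nabla_xg/\norm{\nabla_xg}$. Near $(x,t)=(c,t_j)$, the implicit function theorem solves
\[
x=z+\delta\,\mathsf n(z,t),\qquad g(z,t)=0
\]
for smooth functions $z(x,t)$ and $\delta(x,t)$. Differentiating gives $\nabla_x\delta=\mathsf n(z,t)$. Integrating $\nabla_xg$ from $z$ to $x$ shows that $g$ is $\delta$ times a smooth positive function. By convexity,
\[
\dist(x,C_t)=\delta(x,t)_+,\qquad P_tx=x-\delta(x,t)_+\nabla_x\delta(x,t).
\]
Also $t_j$ is a critical point of $\delta(c,\cdot)$ with negative definite Hessian.

Choose small disjoint coordinate balls $I_j$ around the $t_j$, and then a small ball $B$ around $c$. By compactness, $g<0$ on $B\times(I\setminus\bigcup_jI_j)$. For $x\in B$, the function $\delta(x,\cdot)$ is uniformly strongly concave on $I_j$, with a maximizer $t_j(x)$ that depends smoothly on $x$. Set
\[
G_j(x)=\delta(x,t_j(x)),\qquad\sigma(x,t)=G_j(x)-\delta(x,t).
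\]
Then $A_j(x)=\nabla_x\delta(x,t_j(x))$ is a unit vector, and these vectors are linearly independent if $B$ is small. The slack is comparable to $|t-t_j(x)|^2$. If $x\notin C_t$, then $\sigma(x,t)<G_j(x)$, so $|t-t_j(x)|=O(G_j(x)^{1/2})$. This gives \ref{W1}.

Along each ray from $t_j(x)$, the derivative of $\sigma$ is comparable to the distance from $t_j(x)$. Polar coordinates show that $F_j(x,\cdot)$ has a density of order $O(s^{q/2-1})$. Taylor's formula gives the uniform limit in \ref{W2}, with
\[
\lambda_j(x)=\frac{2^{q/2}\,\omega_q\,\varphi(t_j(x))}{\sqrt{\det\big(-\partial_t^2\delta(x,t_j(x))\big)}},
\]
where $\omega_q$ is the volume of the unit ball in $\R^q$ and $\varphi$ is the density of $\xi$ in the chart.
\end{proof}

\begin{cor}[smooth problems]\label{cor:smooth}
Under the standing assumption, suppose that every boundary point of $C$ is nondegenerate. Then, for every initial distribution, $k^{2/q}(X_k-X_\infty)$ and $kV(X_k)$ converge jointly and stably, and hence in distribution. Almost surely, the limits vanish if and only if the iteration terminates.
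\end{cor}
\begin{proof}
Cover the boundary of $C$ by countably many balls from Proposition \ref{prop:smooth}. Up to a null set, the event that the iteration does not terminate is the union of the corresponding events $E_J$. Apply Theorem \ref{thm:law}.
\end{proof}

The hypothesis holds, for instance, for a transversal intersection of finitely many smooth, positively curved convex bodies in $\R^n$, $n\ge2$, each described by its supporting half-spaces. In that case $q=n-1$.

\begin{example}[disks on a circle]
Let $C_t$ be the unit disk centered at $\rho(\cos t,\sin t)$, where $0<\rho<1$ and $t$ is uniform on the circle. It was shown in \cite[Example 4.9]{HLS} that \eqref{eq:linreg} fails. The set $C$ is the disk of radius $1-\rho$. At each boundary point there is one wall, with $\partial_t^2\delta=-\rho(1-\rho)$, so $\alpha=1/2$ and $\lambda^{-2}=\pi^2\rho(1-\rho)/2$. A point outside $C$ is projected into $C$ for only one value of $t$, so termination has probability zero. For every $X_0\notin C$ we obtain
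\[
k^2\norm{X_k-X_\infty}\to\tfrac12\pi^2\rho(1-\rho)\,\zeta^2,\qquad kV(X_k)\to\zeta
\]
in distribution, where $\zeta$ is standard exponential.
\end{example}

\begin{example}[sharp corners attract]\label{ex:corner}
Let $c$ be nondegenerate, with $m\ge2$ and $\act{A_j(c),A_l(c)}<0$ for $j\ne l$. Start close to $c$, with $G_j(X_0)>0$ for all $j$. A hit of wall $j$ ends on the boundary of some $C_t$ with $t\in I_j$, so it leaves $G_j\ge0$. By \ref{W1} it strictly increases every other $G_l$. Hence the iteration never terminates. If wall $l$ were hit only finitely often, then $G_l(X_k)$ would eventually be positive and nondecreasing, contradicting $X_\infty\in C$. So $E_{\{1,\dots,m\}}$ has probability one. By Corollary \ref{cor:explicit}(ii), the situation is the opposite when these inner products are all positive: then only one wall can be hit infinitely often.
\end{example}

\begin{example}[integral equations with a tolerance]
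Let $\HH=L_2([a,b])$ and $(Tx)(t)=\act{u_t,x}$, as in \cite[Section 4.3]{HLS}. Suppose that $t\mapsto u_t\in\HH$ and the data $f$ are smooth. Sample uniformly from the constraints $\pm((Tx)(t)-f(t))\le\Delta$, $t\in[a,b]$, and assume that some $x$ satisfies all of them strictly. Then $C$ has an interior point.

Consider the event that the iteration does not terminate and that $TX_\infty-f$ reaches $\pm\Delta$ at finitely many points $t$, with linearly independent $u_t$. Suppose also that each of these points is an interior extremum with nonzero second derivative or an endpoint with nonzero first derivative. Interior points give walls of exponent $1/2$. Endpoints give walls of exponent $1$: in the proof of Proposition \ref{prop:smooth}, take $t_j(x)$ to be the endpoint, so that $|\partial_t\sigma|$ is bounded above and away from zero. On this event the error has exact order $k^{-1}$ if an endpoint wall is hit infinitely often. Otherwise it has exact order $k^{-2}$, with the limit law of Theorem \ref{thm:law}. Neither exponent depends on the singular values of $T$.
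\end{example}

\subsection{Linear equations with bounded errors}

Let $c\in\R^n$ be unknown. One observes independent copies of $(a,b)$, where $a$ is a random unit vector with law $\nu_0$ and $b=\act{a,c}+\eta$. The error $\eta\in[-\Delta,\Delta]$ is independent of $a$. The algorithm of Rangan and Goyal \cite{RG} is \eqref{eq:RFI} for the slabs
\[
C_{(a,b)}=\{x\mid|\act{a,x}-b|\le\Delta\}.
\]
For $n=1$ and uniform errors this is \cite[Example 4.7]{HLS} with $\epsilon=0$. Here the constraints that nearly touch $c$ may have a continuum of normals, so Theorem \ref{thm:law} does not apply in general.

\begin{thm}[limit law under bounded errors]\label{thm:RG}
Assume the following.
\begin{enumerate}[label=\alph*)]
\item For some $\lambda,\alpha>0$, both $\Prob(\Delta+\eta\le s)$ and $\Prob(\Delta-\eta\le s)$ are asymptotic to $\lambda s^\alpha$ as $s\downarrow0$.
\item There is no subspace $U$, other than $\{0\}$ and $\R^n$, with $\supp\nu_0\subset U\cup U^\perp$.
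\end{enumerate}
Put $\nu(A)=\lambda(\nu_0(A)+\nu_0(-A))$. The Poisson projection process on Euclidean $\R^n$ with data $(\nu,\alpha)$ has exactly one symmetric self-similar law $\mu$ carried by $\R^n\setminus\{0\}$. For every deterministic $X_0\ne c$ and every even continuous function $f$ of at most polynomial growth,
\[
\E\big[f\big(k^{1/\alpha}(X_k-c)\big)\big]\to\int f\,d\mu .
\]
In particular, $k^{2/\alpha}\,\E\norm{X_k-c}^2$ has a finite positive limit that does not depend on $X_0$.
\end{thm}
\begin{proof}
Assume $c=0$. Each slab is the intersection of the half-spaces $\act{a,x}\le\Delta+\eta$ and $\act{-a,x}\le\Delta-\eta$, of which at most one is violated at any point. Since $\nu$ is symmetric, the kernels $K_u$ descend to $Z=\R^n/\{\pm1\}$. We apply Lemma \ref{lem:crit} with a single parameter, with $Z_0=Z\setminus\{0\}$, with $E$ the sure event, and with $W_k$ the class of $k^{1/\alpha}X_k$.

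\emph{Condition (i).} By b), $\supp\nu_0$ spans $\R^n$. So there is $\beta>0$ with $\Prob(|\act{a,x}|\ge\beta\norm x)\ge\beta$ for all $x$. If this event occurs and the right-hand side of the relevant half-space is at most $\beta\norm x/2$, the projection reduces $\norm x$ by a fixed factor. By a) and Lemma \ref{lem:rec},
\begin{equation}\label{eq:RGmom}
\E\norm{X_k}^p=O(k^{-p/\alpha})\qquad\forall p>0 .
\end{equation}
After a move the iterate lies on the boundary of a sampled slab. Hence $\norm{X_k}$ is at least the smaller of $\norm{X_0}$ and $\min_{l<k}(\Delta-|\eta_l|)$. This gives $\limsup_k\Prob(k^{1/\alpha}\norm{X_k}\le\varepsilon)\le2\lambda\varepsilon^\alpha$.

\emph{Condition (ii).} Start at time $k$ from $x_k$, where $k^{1/\alpha}x_k\to y$, and fix $S>\norm y$. For large $k$, only half-spaces with right-hand side at most $Sk^{-1/\alpha}$ matter. By a) and independence, their normals and rescaled right-hand sides during $k\le l<k'$ converge in law to the Poisson points with $s\le S$ in one unit of time. They act on $k^{1/\alpha}X_l$ exactly by \eqref{eq:jump}. We conclude as in the proof of Theorem \ref{thm:law}.

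\emph{Condition (iii).} Let $R(y)$ be the set of endpoints of full paths from $y$. By Lemma \ref{lem:path}, it suffices to show that for $y,y'\neq0$ the set $R(y)$ meets $R(y')$ or $-R(y')$. Symmetry of $\nu$ gives $R(ty)=tR(y)$ for $t\ne0$. The relation $z\in R(y)$ is open in $(y,z)$, since the step lengths of a full path can absorb small changes of its endpoints. Consequently
\begin{equation}\label{eq:closure}
v\in\cl R(y)\quad\Longrightarrow\quad R(v)\subset R(y).
\end{equation}

We first show that $R(y)\ne\emptyset$ for $y\ne0$. As $\supp\nu$ is symmetric and spans $\R^n$, there is an admissible step from $y$. Suppose that the directions of an admissible path from $y$ span a nonzero proper subspace $U$. By b), some $a\in\supp\nu$ lies outside $U\cup U^\perp$. Varying the step lengths moves the endpoint over a relatively open subset of $y+U$, on which $\act{a,\cdot}$ is not constant. So a step in direction $a$ or $-a$ can be appended, and this enlarges the span. Repeating this produces a full path.

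Choose linearly independent $a_1,\dots,a_{n-1}\in\supp\nu$ and a unit vector $e$ orthogonal to them. The maps $v\mapsto v-\frac12\act{a_l,v}a_l$ are admissible steps whenever they move $v$. Applied cyclically, they drive $v$ to $\act{v,e}e$, because their product fixes $e$ and has norm less than one on $e^\perp$. Hence
\begin{equation}\label{eq:line}
v\in R(y)\quad\Longrightarrow\quad\act{v,e}e\in\cl R(y).
\end{equation}
Let $T$ be the set of $t>0$ such that $te$ or $-te$ lies in $\cl R(e)$. By \eqref{eq:closure} and homogeneity, $T$ is closed under multiplication. Since $R(e)$ is a nonempty open subset of the unit ball, \eqref{eq:line} shows that $T$ contains an interval $(t_1,t_2)$ with $0<t_1<t_2<1$. The intervals $(t_1^r,t_2^r)$ overlap for large $r$, so $T$ contains all small $t>0$.

For $y\ne0$, pick $v$ in the open set $R(y)$ with $\act{v,e}\ne0$. By \eqref{eq:line} and \eqref{eq:closure}, $R(y)\supset\act{v,e}R(e)$. Also $R(e)$ contains $tR(e)$ or $-tR(e)$ for each $t\in T$. So, for all small $t>0$, the set $R(y)$ contains $tR(e)$ or $-tR(e)$. The same holds for $y'$, and (iii) follows.

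Symmetric laws on $\R^n$ correspond to laws on $Z$. Lemma \ref{lem:crit} and Remark \ref{rem:selfsim} prove the theorem for bounded $f$. The bounds \eqref{eq:RGmom} extend it to polynomial growth.
\end{proof}

\begin{example}[exact mean squared error]
Let $a$ be uniform on the sphere and $\eta$ uniform on $[-\Delta,\Delta]$. Then $\alpha=1$ and $\lambda=1/(2\Delta)$. Put $\chi=|\act{a,e_1}|$ and
\[
\psi(p)=\frac1{2\Delta}\,\E\int_0^{\chi}\big(1-(1-\chi^2+s^2)^{p/2}\big)\,ds .
\]
The generator of $Y$ maps $\norm y^p$ to $-\psi(p)\norm y^{p+1}$. If $Y(1)$ has law $\mu$ and $m_p=\int\norm y^pd\mu$, then $\E\norm{Y(t)}^p=t^{-p}m_p$. Dynkin's formula gives $p\,m_p=\psi(p)\,m_{p+1}$ for $p>0$, a recursion familiar from one-dimensional self-similar processes \cite{BY}. Letting $p\downarrow0$ gives $m_1=1/\psi'(0)$, and $p=1$ then gives
\[
\lim_{k\to\infty}k^2\,\E\norm{X_k-c}^2=\frac1{\psi'(0)\,\psi(1)} .
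\]
Both $\psi'(0)$ and $\psi(1)$ equal $(\E[\chi^3]+O(\E[\chi^5]))/(6\Delta)$, and $\E[\chi^3]\sim2\sqrt{2/\pi}\,n^{-3/2}$. So the limit is asymptotic to $\frac92\pi\Delta^2n^3$ as $n\to\infty$.
\end{example}

\appendix
\section{Appendix}\label{app}

We use the following facts about stable convergence in Polish spaces; see \cite[Chapter 3]{HL}, applied to $\Prob(\cdot\mid E)$.
\begin{enumerate}
\item A sequence that is tight under $\Prob(\cdot\mid E)$ has a subsequence that converges stably on $E$.
\item If $W_k\to Y$ stably on $E$ and $\theta_k\to\theta_\infty$ in probability, then $(\theta_k,W_k)\to(\theta_\infty,Y)$ stably on $E$.
\item Stable convergence is preserved by continuous maps and by perturbations that tend to zero in probability.
\end{enumerate}
It passes to subevents by definition, and to countable unions of events by dominated convergence.

\begin{lemma}[moment bounds]\label{lem:rec}
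Let $(d_k)$ be adapted, nonnegative, nonincreasing and bounded by a constant. Suppose that $\Prob(d_{k+1}\le(1-b)d_k\mid\F_k)\ge b\,d_k^\alpha$ for some $b\in(0,1)$ and $\alpha>0$. Then $\E[d_k^{\,p}]=O(k^{-p/\alpha})$ for every $p>0$.
\end{lemma}
\begin{proof}
Let $u_k=\E[d_k^{\,p}]$ and $b'=b\,(1-(1-b)^p)$. By Jensen's inequality,
\[
u_{k+1}\le u_k-b'\,\E[d_k^{\,p+\alpha}]\le u_k\big(1-b'u_k^{\alpha/p}\big).
\]
As long as $u_{k+1}>0$, the inequality $(1-x)^{-\alpha/p}\ge1+\alpha x/p$ gives $u_{k+1}^{-\alpha/p}\ge u_k^{-\alpha/p}+b'\alpha/p$. Sum over $k$.
\end{proof}

\end{document}
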